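# On the Convergence of a Homotopy Method for ℓ₀-Constrained Inverse Covariance Estimation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Gaussian graphical model can be fitted by maximizing the likelihood under a bound on the number of nonzeros in the inverse covariance matrix. Phan and Menickelly (2020) proposed a homotopy approximate Newton algorithm for this nonconvex problem and proved that its accumulation points are stationary. We give a short, self-contained proof of their theorem and of the convergence results for the inner solver. Every gradient step satisfies an inequality that depends continuously on the iterates and on the regularization parameter. The theorem follows by passing to the limit in this inequality twice. The argument also shows that stationarity holds without the original compactness assumption.

**Summary of Contribution:** We simplify the convergence theory of an existing algorithm without changing the algorithm or weakening any conclusion. Only elementary calculus and linear algebra are used.

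**Keywords:** ℓ₀ constraint • inverse covariance • gradient projection • nonmonotone line search • homotopy

## 1. Introduction

Let $S\succeq 0$ be the sample covariance matrix of observations from an $n$-variate Gaussian distribution. Zeros of the inverse covariance matrix encode conditional independence, so one often seeks an estimate in the set

$$\Omega=\{X\in\mathbb R^{n\times n}:\ \|X\|_0\le\kappa,\ \ X_{ij}=0\ \text{ for all }(i,j)\in\mathfrak I\}.$$

Here $\|X\|_0$ is the number of nonzero entries, $\kappa\ge n$ is an integer, and $\mathfrak I$ is a prescribed set of off-diagonal positions. The maximum likelihood problem is the case $\lambda=0$ of

$$\min_{X\in\Omega\cap\mathbb S^n_{++}}\ f_\lambda(X)=\operatorname{tr}(SX)-\log\det X+\frac\lambda2\|X\|_F^2. \tag{1}$$

Phan and Menickelly (2020) solve (1) for $\lambda>0$ by an approximate Newton algorithm (ANA), which mixes Newton steps with projected gradient steps under the nonmonotone line search of Grippo et al. (1986). Their homotopy method (HANA) calls ANA repeatedly while $\lambda$ tends to zero. Their main result, theorem 6, assumes that $f_0$ has a compact level set on the feasible set. It asserts that a global minimizer exists and that every accumulation point of HANA is stationary for $\lambda=0$. The proof and its supporting results track the entries that enter and leave the support. They involve five two-way case distinctions and invoke an induction from Wright et al. (2009).

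The theory of nonmonotone projected and proximal gradient methods is closely related. Lu (2015) treats sparsity constraints under a global Lipschitz assumption on the gradient, an assumption that Kanzow and Mehlitz (2022) avoid. For arbitrary closed sets and locally Lipschitz gradients, Olikier and Waldspurger (2024) obtain the type of stationarity considered here. More recent analyses include Lapucci and Scuppa (2026), Liu et al. (2026), and Jia and Wang (2027). These results concern a fixed objective and leave the limit $\lambda\to0$ to be handled separately. The usual treatment of the line search also begins with a separate induction showing that the steps tend to zero (see, e.g., lemma 3.7 of Liu et al. 2026 and proposition 4.1 of Jia and Wang 2027).

Our contribution is a proof in three steps that needs neither this preliminary result nor any case analysis of supports.

1. We bound the accepted stepsize from below by an explicit continuous function of $(X,\lambda)$. Because the bound survives limits, no uniform stepsize estimate is needed for either algorithm.
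2. We take the limit of a whole block of consecutive iterates. The limiting block is constant and contains a gradient step, which gives stationarity for ANA.
3. Stationary points satisfy $\operatorname{tr}X^{-1}=\operatorname{tr}S+\lambda\operatorname{tr}X$. This keeps their limits positive definite, so level sets for different values of $\lambda$ never have to be compared.

Several ingredients are known, and we reprove those we use. The estimates behind the first step appear in the second half of the proof of lemma 4 of Phan and Menickelly (2020); see also proposition 2.1 of Olikier and Waldspurger (2024). The second step is the backward propagation idea of Grippo et al. (1986), applied after taking limits. Liu et al. (2026, lemma 3.8) use the same propagation of exact equalities in the special case where the reference value reaches its limit in finitely many iterations. The identity in the third step is the sum of the diagonal likelihood equations of covariance selection (Dempster 1972), with a ridge term added.

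Section 2 collects elementary facts. Section 3 discusses stationarity and recalls the two algorithms. Section 4 contains the convergence proofs, and Section 5 concludes.

### 1.1. Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$ and $\|A\|=\|A\|_F$. The set of positions of the nonzero entries of $A$ is $\operatorname{supp}A$. The smallest eigenvalue of a symmetric matrix $A$ is $\sigma_{\min}(A)$, and $\mathbb S^n_{++}$ is the set of symmetric positive definite matrices. A matrix is *feasible* if it lies in $\Omega\cap\mathbb S^n_{++}$. The set of points of $\Omega$ nearest to $A$ is $P_\Omega(A)$. It is nonempty because $\Omega$ is closed.

## 2. Preliminary Results

For $\lambda\ge0$, the gradient of the objective is $\nabla f_\lambda(X)=S-X^{-1}+\lambda X$. The second derivative at $X\in\mathbb S^n_{++}$ in a symmetric direction $D\ne0$ satisfies

$$0<\operatorname{tr}(X^{-1}DX^{-1}D)+\lambda\|D\|^2\le\big(\sigma_{\min}(X)^{-2}+\lambda\big)\|D\|^2, \tag{2}$$

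as one sees by diagonalizing $X$. In particular, $f_\lambda$ is strictly convex on $\mathbb S^n_{++}$.

If $Y\in P_\Omega(X-tG)$, then expanding $\|Y-X+tG\|^2\le\|Z-X+tG\|^2$ gives

$$\|Y-X\|^2+2t\langle G,Y-Z\rangle\le\|Z-X\|^2\qquad\text{for all }Z\in\Omega. \tag{3}$$

**Lemma 1.** *For $\lambda>0$ and $c\in\mathbb R$, the set of feasible $X$ with $f_\lambda(X)\le c$ is compact.*

**Proof.** Let $s_1,\dots,s_n$ be the eigenvalues of a feasible $X$. Because $\operatorname{tr}(SX)\ge0$, we have $f_\lambda(X)\ge\sum_i(\frac\lambda2s_i^2-\log s_i)$. Each summand is bounded below and tends to infinity as $s_i\to0$ or $s_i\to\infty$. The set in question is therefore a closed subset of $\{X:aI\preceq X\preceq bI\}$ for some $0<a<b<\infty$. □

## 3. Homotopy Approximate Newton Algorithm

### 3.1. First-Order Stationarity Conditions

Following Phan and Menickelly (2020), we call a feasible $X$ *stationary* for (1) if there is $T>0$ such that

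$$P_\Omega\big(X-t\nabla f_\lambda(X)\big)=\{X\}\qquad\text{for all }t\in(0,T). \tag{4}$$

It is easier to take limits in the inequality

$$2T\,\langle\nabla f_\lambda(X),X-Z\rangle\le\|Z-X\|^2\qquad\text{for all }Z\in\Omega. \tag{5}$$

This is the $L$-stationarity condition of Beck and Eldar (2013) with $L=1/T$. Part (a) of the next lemma is a standard property of proximal normals (Rockafellar and Wets 1998, example 6.16).

**Lemma 2.** *Let $X$ be feasible and satisfy (5) with $T>0$ and $\lambda\ge0$. Then*

*(a) condition (4) holds;*

*(b) $\langle\nabla f_\lambda(X),Z-X\rangle=0$ for every $Z\in\Omega$ with $\operatorname{supp}X\subseteq\operatorname{supp}Z$;*

*(c) $\operatorname{tr}X^{-1}=\operatorname{tr}S+\lambda\operatorname{tr}X$.*

**Proof.** Write $G=\nabla f_\lambda(X)$.

(a) Let $0<t<T$ and $Y\in P_\Omega(X-tG)$. Using (3) with $Z=X$ and then (5) with $Z=Y$, we get

$$\|Y-X\|^2\le2t\langle G,X-Y\rangle\le\frac tT\|Y-X\|^2.$$

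Hence $Y=X$.

(b) For every real $s$, the support of $X+s(Z-X)$ is contained in that of $Z$, so this matrix lies in $\Omega$. By (5), $-2Ts\langle G,Z-X\rangle\le s^2\|Z-X\|^2$. Divide by $|s|$ and let $s\to0$ from either side.

(c) The diagonal of $X$ is positive, so $Z=X+I$ has the same support as $X$. Part (b) gives $\operatorname{tr}G=0$. □

### 3.2. Algorithm Description

ANA has parameters $\sigma\in(0,1)$, $\delta>0$, and $0<\alpha_{\min}\le\alpha_{\max}$, together with integers $0<p<q$ and $M\ge1$. Its reference values are $f^0_{\max}=f_\lambda(X^0)$ and

$$f^k_{\max}=\max\{f_\lambda(X^{k-j}):0\le j<\min(k,M)\},\qquad k\ge1.$$

A trial point $Y\in\Omega$ is *acceptable* at iteration $k$ if

$$Y\in\mathbb S^n_{++}\qquad\text{and}\qquad f_\lambda(Y)+\frac\delta2\|Y-X^k\|^2\le f^k_{\max}. \tag{6}$$

**Algorithm 1** (ANA). Given $\lambda>0$ and a feasible $X^0$, repeat for $k=0,1,\dots$:

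- *Step 1: Newton step.* If $k\not\equiv p\pmod q$, search finitely many projected points along an approximate Newton direction. Either take an acceptable one as $X^{k+1}$, or abandon the search.
- *Step 2: Gradient step.* If $k\equiv p\pmod q$, or if the search was abandoned, choose $\alpha_{k,0}\in[\alpha_{\min},\alpha_{\max}]$. For $t=\alpha_{k,0},\sigma\alpha_{k,0},\sigma^2\alpha_{k,0},\dots$, test a symmetric $Y\in P_\Omega(X^k-t\nabla f_\lambda(X^k))$. The first acceptable $Y$ is $X^{k+1}$, and the corresponding $t$ is $\alpha_k$.

Phan and Menickelly (2020) specify particular Newton directions and initial stepsizes. Our proofs hold for any such choices.

**Algorithm 2** (HANA). Take integers $\kappa_\ell\ge\kappa$, numbers $\lambda_\ell>0$, and an initial matrix $X^{(0)}$. Let $\Omega_\ell$ be the set $\Omega$ with $\kappa_\ell$ in place of $\kappa$. For $\ell=0,1,\dots$, restore the feasibility of $X^{(\ell)}$ if necessary, run ANA from that point with $(\Omega_\ell,\lambda_\ell)$, and call the output $X^{(\ell+1)}$.

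As in the original analysis (see equation (42) there), the subproblems are solved to the limit. Thus ANA generates an infinite sequence, and its output is any accumulation point of that sequence. A run that stops at a zero gradient is continued as a constant sequence.

**Remark 1.** The symmetry of the trial points is the tie-breaking convention of Phan and Menickelly (2020, remark 1). A symmetric nearest point need not exist, for example when $n=2$ and $\kappa=3$. It always exists if $\Omega$ is restricted to symmetric matrices. All our proofs apply word for word under either convention.

## 4. Convergence Analysis

For $X\in\mathbb S^n_{++}$ and $\lambda\ge0$, define

$$L(X,\lambda)=\frac{4\|\nabla f_\lambda(X)\|}{\sigma_{\min}(X)}+\frac4{\sigma_{\min}(X)^2}+\lambda+\delta+\frac1{\alpha_{\min}},\qquad \tau(X,\lambda)=\frac{\sigma}{L(X,\lambda)}.$$

The function $\tau$ is positive and continuous on $\mathbb S^n_{++}\times[0,\infty)$. We first show that it bounds the stepsize from below.

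**Lemma 3.** *Suppose that Step 2 is entered with $X^k$ feasible. Then its line search terminates, and*

$$2\tau(X^k,\lambda)\,\langle\nabla f_\lambda(X^k),X^{k+1}-Z\rangle\le\|Z-X^k\|^2\qquad\text{for all }Z\in\Omega. \tag{7}$$

**Proof.** Write $X=X^k$, $G=\nabla f_\lambda(X)$, $\mu=\sigma_{\min}(X)$, and $L=L(X,\lambda)$. Let $Y=X+D$ be a trial point with stepsize $t\le1/L$. Taking $Z=X$ in (3) gives $\|D\|^2\le-2t\langle G,D\rangle$, and hence

$$\|D\|\le2t\|G\|\le\mu/2.$$

Every matrix on the segment from $X$ to $Y$ therefore has smallest eigenvalue at least $\mu/2$. By Taylor's theorem and (2),

$$f_\lambda(Y)-f_\lambda(X)\le\langle G,D\rangle+\frac12\Big(\frac4{\mu^2}+\lambda\Big)\|D\|^2\le\frac12\Big(\frac4{\mu^2}+\lambda-\frac1t\Big)\|D\|^2\le-\frac\delta2\|D\|^2.$$

Because $f_\lambda(X)\le f^k_{\max}$, the point $Y$ is acceptable, so the search terminates.

The accepted stepsize is either $\alpha_{k,0}\ge\alpha_{\min}\ge1/L$ or $\sigma$ times a rejected stepsize, and every rejected stepsize exceeds $1/L$. Thus $\alpha_k\ge\tau(X,\lambda)$. By (3), $2\langle G,X^{k+1}-Z\rangle\le\|Z-X\|^2/\alpha_k$ for all $Z\in\Omega$, and (7) follows. □

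By Lemma 3 and (6), every iteration finishes and every iterate is feasible. The next result contains theorem 4 of Phan and Menickelly (2020).

**Theorem 1.** *The sequence $\{X^k\}$ generated by Algorithm 1 has an accumulation point. Every accumulation point $X^*$ is feasible and satisfies (5), and hence (4), with $T=\tau(X^*,\lambda)$.*

**Proof.** By (6), $f_\lambda(X^{k+1})\le f^k_{\max}$, so $f^{k+1}_{\max}\le f^k_{\max}$. The iterates therefore lie in the compact set of Lemma 1 with $c=f_\lambda(X^0)$. Consequently, accumulation points exist and are feasible, and $f^k_{\max}$ decreases to a finite limit $f^*$.

Let $X^{k_i}\to X^*$. After passing to a subsequence, we may assume that all $k_i$ are congruent modulo $q$ and that the limits

$$Y_j=\lim_{i\to\infty}X^{k_i+j},\qquad j=0,1,\dots,q+M,$$

exist. Taking limits in (6) and in the definition of $f^{k_i+q+M}_{\max}$ yields

$$f_\lambda(Y_{j+1})+\frac\delta2\|Y_{j+1}-Y_j\|^2\le f^*\quad(0\le j<q+M),\qquad\max_{q<j\le q+M}f_\lambda(Y_j)=f^*.$$

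If $f_\lambda(Y_{j+1})=f^*$, the first relation forces $Y_j=Y_{j+1}$, and then $f_\lambda(Y_j)=f^*$ as well. Moving down from an index that attains the maximum, we obtain

$$Y_q=\dots=Y_1=Y_0=X^*.$$

Choose $j\in\{0,\dots,q-1\}$ such that $k_i+j\equiv p\pmod q$ for all $i$. Iteration $k=k_i+j$ is a gradient step, so (7) holds for it. Both $X^{k_i+j}$ and $X^{k_i+j+1}$ tend to $X^*$. For each fixed $Z\in\Omega$, the limit of (7) is therefore (5) at $X^*$ with $T=\tau(X^*,\lambda)$. Lemma 2(a) gives (4). □

Their theorem 5 follows quickly, although the main result does not depend on it.

**Theorem 2.** *Every accumulation point $X^*$ of Algorithm 1 is a strict local minimizer of (1).*

**Proof.** Every feasible $Z\ne X^*$ sufficiently close to $X^*$ satisfies $\operatorname{supp}X^*\subseteq\operatorname{supp}Z$. Strict convexity, Theorem 1, and Lemma 2(b) give

$$f_\lambda(Z)>f_\lambda(X^*)+\langle\nabla f_\lambda(X^*),Z-X^*\rangle=f_\lambda(X^*).\qquad\square$$

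We now come to the main result, theorem 6 of Phan and Menickelly (2020). Their statement assumes compactness in both parts, whereas we need it only in the first.

**Theorem 3.** *Consider Problem (1) with $\lambda=0$.*

*i. If $\mathcal L_0=\{X\in\Omega\cap\mathbb S^n_{++}:f_0(X)\le f_0(X^{(0)})\}$ is compact for some feasible $X^{(0)}$, then a global minimizer exists.*

*ii. If $(\kappa_\ell,\lambda_\ell)\to(\kappa,0)$, then every accumulation point $\overline X$ of the sequence $\{X^{(\ell)}\}$ generated by Algorithm 2 is feasible and stationary. More precisely,*

$$P_\Omega\big(\overline X-t\nabla f_0(\overline X)\big)=\{\overline X\}\qquad\text{for all }t\in\big(0,\tau(\overline X,0)\big).$$

**Proof.**

i. The continuous function $f_0$ attains its minimum over the nonempty compact set $\mathcal L_0$, and it is larger at feasible points outside $\mathcal L_0$.

ii. The $\kappa_\ell$ are integers, so $\Omega_\ell=\Omega$ for all large $\ell$. For these $\ell$, Theorem 1 shows that the output $W_\ell=X^{(\ell+1)}$ is feasible and satisfies

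$$2\tau(W_\ell,\lambda_\ell)\,\langle\nabla f_{\lambda_\ell}(W_\ell),W_\ell-Z\rangle\le\|Z-W_\ell\|^2\qquad\text{for all }Z\in\Omega. \tag{8}$$

Pass to a subsequence along which $W_\ell\to\overline X$. By Lemma 2(c),

$$\frac1{\sigma_{\min}(W_\ell)}\le\operatorname{tr}W_\ell^{-1}=\operatorname{tr}S+\lambda_\ell\operatorname{tr}W_\ell.$$

The right-hand side is bounded along the subsequence, so $\overline X\in\mathbb S^n_{++}$. Moreover, $\overline X\in\Omega$ because $\Omega$ is closed.

Both $\tau(X,\lambda)$ and $\nabla f_\lambda(X)$ are thus continuous at $(\overline X,0)$. For each fixed $Z\in\Omega$, the limit of (8) is (5) at $\overline X$ with $\lambda=0$ and $T=\tau(\overline X,0)$. Lemma 2(a) completes the proof. □

As a complement, we check that the original compactness assumption guarantees that HANA has an accumulation point.

**Proposition 1.** *If $\mathcal L_0$ is compact and $(\kappa_\ell,\lambda_\ell)\to(\kappa,0)$, then $\{X^{(\ell)}\}$ is bounded.*

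**Proof.** For large $\ell$, (8) and Lemma 2(b) with $Z=2W_\ell$ give $\operatorname{tr}(SW_\ell)+\lambda_\ell\|W_\ell\|^2=n$. Hence $0\le\operatorname{tr}(SW_\ell)\le n$.

Suppose that the sequence is unbounded. Along a subsequence, $\|W_\ell\|\to\infty$ and $W_\ell/\|W_\ell\|\to D$, where $D\succeq0$, $D\ne0$, and $\operatorname{tr}(SD)=0$. For $s>0$, the matrix $I+sW_\ell/\|W_\ell\|$ has the same support as $W_\ell$ and so lies in $\Omega$. Its limit $I+sD$ is therefore feasible. However,

$$f_0(I+sD)=\operatorname{tr}S-\log\det(I+sD)\to-\infty\qquad\text{as }s\to\infty,$$

which contradicts Theorem 3(i). □

## 5. Conclusions

The stationarity results for ANA and HANA both follow from inequality (7). Its limit in $k$ gives stationarity for the regularized problem, and a second limit in $\ell$ gives stationarity for the maximum likelihood problem. The Newton steps enter only through the acceptance test (6). The proof does not use the warm starts or any monotonicity of the homotopy parameters, so these can be chosen purely for computational reasons.

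## References

Results in works listed with an arXiv identifier are numbered as in the arXiv version.

Beck A, Eldar YC (2013) Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM J. Optim.* 23(3):1480–1509.

Dempster AP (1972) Covariance selection. *Biometrics* 28(1):157–175.

Grippo L, Lampariello F, Lucidi S (1986) A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* 23(4):707–716.

Jia X, Wang K (2027) Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property. Preprint, arXiv:2612.50481.

Kanzow C, Mehlitz P (2022) Convergence properties of monotone and nonmonotone proximal gradient methods revisited. *J. Optim. Theory Appl.* 195(2):624–646. arXiv:2112.01798.

Lapucci M, Scuppa D (2026) Fully convergent projection-based methods with momentum under nonconvex geometric constraints. Preprint, arXiv:2607.22510.

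Liu P, Mordukhovich B, Shen H (2026) Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. Preprint, arXiv:2612.26320.

Lu Z (2015) Optimization over sparse symmetric sets via a nonmonotone projected gradient method. Preprint, arXiv:1509.08581.

Olikier G, Waldspurger I (2024) Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.

Phan DT, Menickelly M (2020) On the solution of ℓ₀-constrained sparse inverse covariance estimation problems. *INFORMS J. Comput.*, published online October 8, https://doi.org/10.1287/ijoc.2020.0991.

Rockafellar RT, Wets RJB (1998) *Variational Analysis* (Springer, Berlin).

Wright SJ, Nowak RD, Figueiredo MAT (2009) Sparse reconstruction by separable approximation. *IEEE Trans. Signal Processing* 57(7):2479–2493.
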